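# Manifold Hypothesis for Randomly Switched Dynamics: One Fractal Direction and the Kaplan–Yorke Formula under a Twisting Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the manifold hypothesis survives when data follow a stationary law of finitely many injective local diffeomorphisms, applied in independent random order. The law is assumed ergodic and compactly supported. The system is assumed *twisting*: its Lyapunov exponents are simple, and no fixed plane almost surely meets the slow Oseledets space of complementary dimension. A finite-time inequality, stable under $C^1$ perturbation, implies twisting.

For $C^1$ maps we prove that, at most points and most small scales, the law looks like Lebesgue measure on a plane times a measure on a single line. For $C^2$ maps with positive Furstenberg or fiber entropy, we prove that the information dimension equals the Kaplan–Yorke number $D$ formed from the exponents and the Furstenberg entropy. At most points and scales, the local covariance then has exactly $\lceil D\rceil$ eigenvalues of order $r^2$. This rank can be recovered from repeated noisy observations with a sufficiently small threshold.

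The results hold in every dimension, for nonlinear maps and exponents of either sign. They need neither separation nor a generic choice of parameters.

## 1. Introduction

For a probability measure $\mu$ on $\mathbb R^q$, write
$$C_x(r)=\operatorname{Cov}(Z\mid Z\in\overline B(x,r)),\qquad Z\sim\mu.$$
Choi (2026) estimates intrinsic dimension through the limit
$$r^{-2}C_x(r)\longrightarrow \frac{P_x}{d+2},\tag{1}$$
where $P_x$ projects onto a $d$-dimensional tangent space. That limit is derived from flatness and density conditions at all small scales. Finite data cannot verify these conditions, and the intended dynamical applications often violate them.

One control experiment in that paper samples a Cantor Julia set by composing inverse branches at random. Its covariance has rank one, although its support is not a manifold. The paper also cautions that Lyapunov, information and manifold dimensions need not agree.

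We study the general form of that sampling scheme,
$$X_{n+1}=F_{a_n}(X_n),\qquad a_n\ \text{iid}.$$
Under a twisting condition on the derivatives, the Julia example displays the only kind of failure visible at typical small scales: **at most one direction is fractal, and every other direction is either uniformly filled or empty.** With $C^2$ maps and positive entropy, the three notions of dimension are tied together:
$$\text{information dimension}=D,\qquad \text{local covariance rank}=\lceil D\rceil,$$
where $D$ is the Kaplan–Yorke number (2).

**The mechanism.** We first show that a magnified limit of $\mu$ is a product measure along the Oseledets lines. The limit depends on the current state, whereas the lines also depend on future switches. One measure must therefore be a product in many frames, related by shears. If its last nontrivial factor has index $k$, these shears make the first $k-1$ factors translation invariant. An entropy argument then identifies $k$ and the dimension of the remaining factor.

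## 2. Related work

**Lyapunov dimension.** The dimension formula goes back to Kaplan and Yorke (1979). Ledrappier and Young (1988) prove it for the sample measures of random diffeomorphisms with sufficiently diffuse noise. Falconer (1988) and Feng and Simon (2022) obtain such formulas for almost every parameter in affine and certain nonlinear contracting families. Our noise takes finitely many values, and our statement concerns the stationary measure of one specified system.

**Specified affine and projective systems.** Bárány, Hochman and Rapaport (2019) and Hochman and Rapaport (2022) treat planar self-affine measures. Rapaport (2024) treats separated systems in $\mathbb R^3$, with partial results in higher dimensions. Li, Pan and Xu (2023) treat the projective plane. These works use entropy growth under convolution. Our argument does not, and it covers all dimensions and nonlinear maps.

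We do not subsume their results. Some of them use weaker irreducibility, or evaluate the dimension explicitly for overlapping systems, where our formula retains the Furstenberg entropy.

**Rigidity.** Extracting translation invariance from a comparison of two futures is the idea behind the exponential drift of Benoist and Quint (2011). Brown and Rodriguez Hertz (2017) develop it for surfaces, and Brown, Eskin, Filip and Rodriguez Hertz (2025) in higher dimensions. The latter also use gap conditions of the type (3) below. Those works establish smoothness along unstable directions and classify stationary measures, and Corollary 4(b,c) overlaps with their conclusions. The Kaplan–Yorke formula also requires the weakly contracting directions to be filled.

**Sceneries, products and Gaussian channels.** Our tangent laws are spatial averages of the scenery distributions of Hochman (2010), who also describes their behavior under diffeomorphisms. Kempton (2015) studies sceneries of planar self-affine measures. The product step has precedents in Barreira, Pesin and Schmeling (1999), Ben Ovadia (2024), and the product lemma of Einsiedler and Katok (2003). We use the Gaussian-channel identities of Guo, Shamai and Verdú (2005) and Payaró and Palomar (2009). Wu and Verdú (2011) relate posterior variance to information dimension.

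## 3. Contributions and logical scope

1. **Local structure.** Theorem 1 describes the magnified limits for $C^1$ twisting systems.
2. **Dimension and rank.** Theorem 2 proves the Kaplan–Yorke formula and identifies the covariance rank. It adds $C^2$ regularity and positive entropy.
3. **A finite-time condition.** Proposition 3 derives twisting from an inequality about words of one fixed length.
4. **Observed data.** Corollary 5 recovers the rank from repeated observations with unknown Gaussian variance.

The main imported result is the deterministic Ledrappier–Young theorem, stated in Appendix C.1. The proofs are in the appendices.

## 4. Setting and geometric targets

Let $S\subset\mathbb R^q$ be a smooth embedded $p$-manifold without boundary. Open subsets of $\mathbb R^p$ are allowed. Let $F_a:S\to S$ be finitely many injective $C^1$ maps with invertible derivatives, chosen with probabilities $w_a>0$. Throughout, $\mu$ is a compactly supported ergodic stationary law:
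$$\mu=\sum_a w_a(F_a)_*\mu .$$

Let $\omega=(a_n,X_n)_{n\in\mathbb Z}$ be the stationary two-sided chain, and put $X=X_0$. The *future* $(a_n)_{n\ge0}$ is independent of the *past* $(X,(a_n)_{n<0})$. Let $A_n:T_XS\to T_{X_n}S$ be the derivative cocycle, with Lyapunov exponents $\chi_1\ge\dots\ge\chi_p$.

When the exponents are simple, let $E_j(\omega)$ be the Oseledets lines and set
$$U_k=E_1\oplus\dots\oplus E_k,\qquad V_k=E_{k+1}\oplus\dots\oplus E_p.$$
The fast space $U_k$ depends only on the past. The slow space $V_k$ depends only on $X$ and the future.

**Twisting.** The system is *twisting* if its exponents are simple and, for $\mu$-almost every $x$, every $0<k<p$ and every $k$-plane $W\subset T_xS$,
$$\mathbb P\{W\cap V_k=\{0\}\mid X=x\}>0 .$$
For $p=1$ the condition is empty.

**Entropies and dimensions.** Put $H(w)=-\sum_a w_a\log w_a$. The *Furstenberg entropy* is the mutual information
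$$h=I(a_0;X_1).$$
It vanishes exactly when every $F_a$ preserves $\mu$. The *fiber entropy* $h_{\rm fib}\ge0$ is the entropy of the shift on $\omega$ minus $H(w)$.

Let $\Lambda$ be the piecewise linear concave function on $[0,p]$ with $\Lambda(k)=\chi_1+\dots+\chi_k$. Define
$$D=\max\{s\in[0,p]:h+\Lambda(s)\ge0\}.\tag{2}$$

For a bounded random vector $Z$, let $H_t(Z)$ be the entropy of the grid cube of side $e^{-t}$ containing $Z$. The *information dimension* of $\mu$ is $\lim_{t\to\infty}H_t(X)/t$.

**Magnification.** Put $\psi(v)=(1+|v|)^{-q-2}$. We consider nonzero measures $\nu$ with $\int\psi\,d\nu<\infty$, up to scalar multiples. They are topologized by weak convergence of the probability measure proportional to $\psi\nu$. Let $\mu_{x,t}$ be the image of $\mu$ under $z\mapsto e^t(z-x)$.

A *tangent law* is a limit in distribution of $(X,\mu_{X,t})$, where $t$ is independent of $\omega$ and uniform on intervals $J_n\subset[0,\infty)$ whose lengths tend to infinity. It is *full* if $J_n=[0,T_n]$. Every such sequence has a convergent subsequence (Lemma 6).

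We write a tangent law as $\mu(dx)\mathsf P_x(d\nu)$. We always draw $\nu\sim\mathsf P_X$ independently of $\omega$ given $X$.

## 5. Theory and dimension guarantees

**Theorem 1 (At most one fractal direction).** *Suppose the system is $C^1$ and twisting. Under every tangent law, almost surely either $\nu=\delta_0$, or for some $1\le k\le p$*
$$\nu=\operatorname{Leb}_{U_{k-1}}\otimes\,\eta\quad\text{on }U_k=U_{k-1}\oplus\mathbb Rn .$$
*Here $n$ is a unit normal to $U_{k-1}$ in $U_k$, and $0$ is a non-isolated point of $\operatorname{supp}\eta$. The covariance of $\nu$ conditioned on the unit ball is $\alpha P_{U_{k-1}}+\beta nn^{\mathsf T}$, where $P_{U_{k-1}}$ is the orthogonal projection and $\alpha,\beta>0$.*

*Detailed proof.* Appendix B.

Theorem 1 allows $k$ to be random. The next theorem determines it.

**Theorem 2 (Kaplan–Yorke formula and covariance rank).** *Suppose the system is $C^2$ and twisting, and $h+h_{\rm fib}>0$. Put $m=\lceil D\rceil$.*

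*(a) We have $m\ge1$ and $\chi_m<0$. The information dimension of $\mu$ exists and equals*
$$D=m-1+\frac{h+\chi_1+\dots+\chi_{m-1}}{|\chi_m|}.$$

*(b) Under every full tangent law, the second alternative of Theorem 1 holds almost surely with $k=m$. The space $U_m$ is almost surely a function of $X$ alone. Write $P_X$ for the orthogonal projection onto it.*

*(c) Let $r=e^{-t}$, with $t$ uniform on $[0,T]$ and $T\to\infty$. Then $r^{-2}(I-P_X)C_X(r)\to0$ in probability, and $r^2/\lambda_m(C_X(r))$ is bounded in probability. Eigenvalues are listed in decreasing order.*

*(d) If $D$ is an integer, then in the same limit $\mu_{X,t}\to\operatorname{Leb}_{U_m}$ and $r^{-2}C_X(r)\to P_X/(D+2)$ in probability.*

*Detailed proof.* Appendix C.

Part (d) recovers (1) at most points and scales, with no assumption on the support or on a density.

### 5.1 A finite-time certificate for twisting

For a subspace $W\subset T_xS$, let $\|A_n\|_{/W}$ be the norm of the induced map $T_xS/W\to T_{X_n}S/A_nW$. Put
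$$G_n(x,W)=\log\frac{\min\{|A_nv|:v\in W,\ |v|=1\}}{\|A_n\|_{/W}} .$$

**Proposition 3 (Certificate).** *The system is twisting if, for some $N$,*
$$\mathbb E\,G_N(x,W)>0\quad\text{for all }x\in\operatorname{supp}\mu\text{ and all }W\text{ with }0<\dim W<p.\tag{3}$$
*Suppose $S$ is open in $\mathbb R^p$ or is a flat torus, and the Zariski closure of the semigroup generated by matrices $B_a\in GL_p(\mathbb R)$ contains $SL_p(\mathbb R)$. Then (3) holds whenever $\sup_{a,x}\|DF_a(x)-B_a\|$ is sufficiently small.*

*Detailed proof.* Appendix D.1.

The expectation in (3) is a finite sum over words of length $N$. It can be checked on any compact set known to contain the support. The examples include nonlinear contracting systems and dissipative perturbations of toral automorphisms.

### 5.2 Consequences

**Corollary 4.** *Suppose the system is $C^2$ and twisting.*

*(a) If there are at least two maps and the sets $F_a(\operatorname{supp}\mu)$ are disjoint, then Theorem 2 holds with $h=H(w)$.*

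*(b) If $h+h_{\rm fib}>0$, then $h_{\rm fib}=\sum_{\chi_j>0}\chi_j$.*

*(c) If $\chi_1+\dots+\chi_p\ge0$, then every $F_a$ preserves $\mu$.*

*Detailed proof.* Appendix D.2.

Self-affine measures are exact dimensional (Feng, 2023). Part (a) therefore gives the Hausdorff dimension of every strongly separated self-affine measure whose linear parts satisfy the Zariski condition above, in any dimension.

## 6. Observed-data intrinsic dimension and consistency

We use the observation model of Choi (2026). Each of $n$ iid points $Z_i\sim\mu$ is measured $k_n$ times, with independent $N(0,\sigma^2I_q)$ errors of fixed unknown variance. Let $Y_i$ be the mean of its measurements.

Let $\widehat C_i(r)$ be the covariance of the empirical distribution of those $Y_l$, $l\ne i$, within distance $r$ of $Y_i$. Set it to zero if there are none. Average over anchors and scales:
$$\bar\lambda_{j,n}=\frac1{nT_n}\sum_{i=1}^n\int_0^{T_n}e^{2t}\lambda_j\bigl(\widehat C_i(e^{-t})\bigr)\,dt .$$

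**Corollary 5 (Rank recovery from repeats).** *Assume the hypotheses of Theorem 2 and*
$$T_n\to\infty,\qquad ne^{-qT_n}\to\infty,\qquad k_ne^{-2T_n}/\log n\to\infty .$$
*There is $\theta_0>0$, depending on $\mu$, such that for every fixed $0<\theta<\theta_0$,*
$$\mathbb P\bigl(\#\{j:\bar\lambda_{j,n}>\theta\}=\lceil D\rceil\bigr)\to1 .$$

*Detailed proof.* Appendix D.3.

## 7. Discussion and limitations

**Simple exponents alone are insufficient.** Give equal weights to the four maps
$$(x,y)\mapsto\bigl((x+4i)/5,\ (y+6j)/7\bigr),\qquad i,j\in\{0,1\}.$$
The exponents are simple, but the slow line is always vertical. The stationary law is a product of two Cantor measures, so it has two fractal directions. Its dimension $\log2/\log5+\log2/\log7$ is smaller than $D=\log4/\log5$.

**What is not asserted.** A single map is never twisting when $p\ge2$, so we prove nothing about the deterministic Kaplan–Yorke conjecture. The geometric conclusions concern most points and most scales. They give neither exact manifold support nor a rate of convergence. For nonlinear systems we compute the information dimension and make no claim about the Hausdorff dimension.

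## Appendix A. Tangent laws

Cover $B(z,Rr)$, with $R\ge1$, by $CR^q$ sets of diameter less than $r$. This gives the first inequality below, and Fubini's theorem gives the second:
$$\int_{B(z,Rr)}\frac{\mu(dx)}{\mu(B(x,r))}\le CR^q,\qquad \int\frac{\mu(B(x,Rr))}{\mu(B(x,r))}\,\mu(dx)\le CR^q.\tag{4}$$

The law of $\omega$ is fixed. Hence convergence to a tangent law extends to test functions $\phi(\omega)f(\nu)$ with $\phi$ bounded measurable and $f$ bounded continuous: approximate $\mathbb E[\phi\mid X]$ in $L^1(\mu)$ by continuous functions. In particular, convergence holds jointly with any random variable determined by $\omega$.

**Lemma 6.** *The laws of $(X,\mu_{X,t})$, $t\ge0$, are tight. For every tangent law and $\mu$-almost every $x$, the law $\mathsf P_x$ is invariant under dilations and is carried by measures on $T_xS$ whose support contains $0$. Moreover,*
$$\mathsf P_{F_ax}=DF_a(x)_*\mathsf P_x\quad\text{for every }a.\tag{5}$$

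*Proof.* **Step 1: tightness.** Let $Q_t(x,dz)$ be the probability kernel proportional to $\psi(e^t(z-x))\mu(dz)$. Its normalizing constant is at least $2^{-q-2}\mu(B(x,e^{-t}))$. Summing (4) over dyadic shells gives, for $0<\epsilon\le1$,
$$\mu Q_t\le C\mu,\qquad \iint e^t|z-x|\,Q_t(x,dz)\mu(dx)\le C,\qquad \int\frac{\mu(dx)}{Q_t(x,B(x,\epsilon e^{-t}))}\le C\epsilon^{-q}.$$
The second bound gives tightness, and the third gives $0\in\operatorname{supp}\nu$. Limits of magnified chords lie in $T_xS$. Dilating by $e^s$ shifts $J_n$ by $s$, which changes its uniform law by $o(1)$ in total variation. This proves dilation invariance.

**Step 2: smooth images.** Suppose $(x_n,\mu_{x_n,t_n})\to(x,\nu)$ with $t_n\to\infty$. The maps
$$v\mapsto e^{t_n}\bigl(F_a(x_n+e^{-t_n}v)-F_a(x_n)\bigr)$$
are uniformly bi-Lipschitz on the magnified supports, so they change $\psi$ by bounded factors. They send any convergent sequence $v_n\to v$ of support points to a sequence converging to $DF_a(x)v$. Therefore
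$$((F_a)_*\mu)_{F_ax_n,t_n}\to DF_a(x)_*\nu.$$

**Step 3: densities.** Stationarity gives $(F_a)_*\mu=\rho\mu$ with $\rho\le1/w_a$. Consider the total variation distance between the probability representatives of $(\rho\mu)_{y,t}$ and $\mu_{y,t}$. Its mean over $y\sim\rho\mu$ is at most
$$2\iint|\rho(z)-\rho(y)|\,Q_t(y,dz)\mu(dy).$$
By Step 1 this tends to zero when $\rho$ is continuous. It does so in general by $L^1$ approximation and $\mu Q_t\le C\mu$.

Thus the limit in Step 2, averaged over $x$ and $t$, is also $\rho(y)\mu(dy)\mathsf P_y$. Since $F_a$ is injective, (5) follows. ∎

## Appendix B. Proof of Theorem 1

### B.1 Posterior covariance under a tangent law

For a matrix $K\succ0$ and $y\in\mathbb R^q$, let $b$ and $\Sigma$ be the mean and covariance of the probability measure
$$\nu^{K,y}(dv)\propto e^{-\langle K(v-y),v-y\rangle/2}\,\nu(dv).$$
Let $\mathbb E_x$ average over independent $\nu\sim\mathsf P_x$ and $y\sim N(0,K^{-1})$. Put $M_x(K)=\mathbb E_x\Sigma$.

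**Lemma 7.** *For almost every $x$, the function $M_x$ is $C^1$. For all $K\succ0$, symmetric $B$ and $c>0$,*
$$M_x(K)=\mathbb E_x[bb^{\mathsf T}],\qquad \operatorname{tr}(KM_x(K))\le q,$$
$$DM_x(K)[B]=-\mathbb E_x[\Sigma B\Sigma],\qquad M_x(cK)=c^{-1}M_x(K).$$

*Proof.* First take $\nu=\mu_{X,t}$ and $Y=X+e^{-t}y$. Then $\nu^{K,y}$ is the conditional law of $e^t(X'-X)$, where $X'$ is drawn from the posterior of $X$ given $Y$.

Let $\phi\ge0$ be bounded and continuous. The pairs $(X,Y)$ and $(X',Y)$ have the same law, so for every $l\ge1$,
$$\mathbb E\Bigl[\phi(Y)\int|v|^l\,d\nu^{K,y}\Bigr]\le2^l\,\mathbb E[\phi(Y)|y|^l].\tag{6}$$
The definition and optimality of the posterior mean give
$$\mathbb E[\phi(Y)bb^{\mathsf T}]=\mathbb E[\phi(Y)\Sigma],\qquad \mathbb E[\phi(Y)\langle Kb,b\rangle]\le\mathbb E[\phi(Y)\langle Ky,y\rangle].$$

Now add an independent Gaussian observation of $e^tX$ with precision $sB$, where $B\succeq0$. The resulting posterior is that of a single observation with precision $K+sB$. Write $\Sigma_s$ for its covariance. The Gaussian-channel identity of Payaró and Palomar (2009), applied conditionally on $Y$, gives
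$$\mathbb E[\phi(Y)(\Sigma_1-\Sigma_0)]=-\int_0^1\mathbb E[\phi(Y)\Sigma_sB\Sigma_s]\,ds .$$

Average these relations over $t\in J_n$. Moments of $\nu^{K,y}$ are continuous in $(\nu,K,y)$, they are uniformly integrable by (6), and $\phi(Y)-\phi(X)\to0$. All the relations therefore pass to the limit. For almost every $x$ they hold under $\mathbb E_x$, without $\phi$, for countable dense sets of $K$ and $B$.

Fatou's lemma extends the moment bounds to every $K$. The expectations are then continuous in $K$, which extends the other relations. Positive semidefinite matrices span the symmetric ones, so the derivative formula follows. The last identity is dilation invariance. ∎

Since $\operatorname{tr}(B'\Sigma B\Sigma)$ is symmetric in $B$ and $B'$, there is a $C^2$ function $\mathcal I_x$ with
$$D\mathcal I_x(K)[B]=\tfrac12\operatorname{tr}(BM_x(K)),\qquad \mathcal I_x(I)=0.$$
On $T_xS$, the linear form $\langle Ky,\cdot\rangle$ is Gaussian with covariance $K|_{T_xS}$. Hence $M_x$ and $\mathcal I_x$ depend only on this restriction, and we regard them as functions of inner products on $T_xS$.

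The function $\mathcal I_x$ is increasing, and $s\mapsto\mathcal I_x(e^{2s}K)$ has constant slope $\operatorname{tr}(KM_x(K))\le q$. Consequently
$$e^{-2s}K\preceq K'\preceq e^{2s}K\quad\Longrightarrow\quad|\mathcal I_x(K')-\mathcal I_x(K)|\le qs.\tag{7}$$
In particular, that slope does not depend on $K$.

### B.2 Product structure

Let $v_1,\dots,v_p$ be coordinates in a basis of unit vectors $e_j\in E_j(\omega)$. Write $K_j$ for the quadratic form $v_j^2$, and define
$$\Psi(s)=\mathcal I_X\Bigl(\sum_je^{2s_j}K_j\Bigr),\qquad s\in\mathbb R^p.$$

**Step 1: convexity.** Lemma 7 gives
$$\partial_j\Psi=e^{2s_j}\mathbb E_X\Sigma_{jj},\qquad \partial_i\partial_j\Psi=-2e^{2s_i+2s_j}\mathbb E_X\Sigma_{ij}^2\quad(i\ne j).$$
The gradient is unchanged when a constant is added to every $s_j$, so each row of the Hessian sums to zero. With $\chi=(\chi_1,\dots,\chi_p)$, it follows that
$$\frac{d^2}{d\tau^2}\Psi(\tau\chi)=2\sum_{i<j}(\chi_i-\chi_j)^2e^{2\tau(\chi_i+\chi_j)}\,\mathbb E_X\Sigma_{ij}^2\ \ge0.\tag{8}$$

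**Step 2: equal slopes at both ends.** By (5), the functions $\mathcal I_X(A_1^{\mathsf T}KA_1)$ and $\mathcal I_{X_1}(K)$ have the same derivative in $K$. Their difference is therefore the random variable $\mathcal I_X(A_1^{\mathsf T}A_1)$, which is bounded by (7).

Thus $\mathcal I_X(A_n^{\mathsf T}A_n)$, $n\in\mathbb Z$, is an additive cocycle. By the ergodic theorem, its quotient by $n$ has the same limit as $n\to+\infty$ and as $n\to-\infty$.

By Oseledets' theorem, the forms $A_n^{\mathsf T}A_n$ and $\sum_je^{2n\chi_j}K_j$ agree up to factors $e^{o(|n|)}$. By (7), the convex function $\tau\mapsto\Psi(\tau\chi)$ therefore has equal asymptotic slopes at both ends. It is affine.

**Step 3: independence.** At $\tau=0$, equation (8) gives $\Sigma_{ij}=0$ for $i\ne j$. This holds for $\mathsf P_X$-almost every $\nu$ and, by continuity, for every $y$.

These covariances are the mixed second derivatives of the logarithmic Laplace transform of $e^{-\sum v_j^2/2}\nu$. The transform therefore factorizes, and almost surely
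$$\nu=\nu_1\otimes\dots\otimes\nu_p\quad\text{along }E_1(\omega),\dots,E_p(\omega).\tag{9}$$

### B.3 Comparing two futures

By Fubini's theorem, we may fix a typical past and a typical $\nu$ so that (9) holds for almost every future. Let $k$ be minimal with $\operatorname{supp}\nu\subset U_k$. If $k=0$, then $\nu=\delta_0$. Otherwise choose a linear form $\ell$ on $U_k$ with kernel $U_{k-1}$.

**Step 1: the last factor accumulates at zero.** The quantity
$$\inf\{|\ell(v)|:v\in\operatorname{supp}\nu,\ \ell(v)\ne0\}$$
is finite. Given the past and $k$, its law is invariant under dilations. It therefore vanishes almost surely.

**Step 2: shears give translations.** For a typical future, let $e\in E_k$ satisfy $\ell(e)=1$. Then $\nu=\nu'\otimes\eta$ along $U_{k-1}\oplus\mathbb Re$. By Step 1, zero is a non-isolated point of $\operatorname{supp}\eta$.

A second typical future gives a vector $e+u$, with $u\in U_{k-1}$, and a decomposition $\nu=\nu''\otimes\eta'$ along $U_{k-1}\oplus\mathbb R(e+u)$. Disintegrate both decompositions over $s=\ell(v)$. For $\eta$-almost every $s$, the measure $\nu'$ is proportional to the translate of $\nu''$ by $su$.

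The numbers $c$ for which translation by $cu$ multiplies $\nu'$ by a constant form a closed subgroup of $\mathbb R$. This subgroup contains $\operatorname{supp}\eta-\operatorname{supp}\eta$, so it is not discrete and equals $\mathbb R$. A multiplier other than one would force exponential growth, contradicting $\int\psi\,d\nu<\infty$. Hence $\nu$ is invariant under translations by $\mathbb Ru$.

**Step 3: the shears span.** Let $L$ be the largest subspace of $U_{k-1}$ whose translations preserve $\nu$. By Step 2, for almost every future the line $E_k$ lies in the fixed space $L+\mathbb Re$.

If $L\ne U_{k-1}$, that space is contained in a fixed $(k-1)$-plane. Since $E_k\subset V_{k-1}$, this plane almost surely meets $V_{k-1}$ nontrivially, contrary to twisting. Thus $L=U_{k-1}$ and $\nu'$ is Lebesgue measure.

Invariance under $U_{k-1}$ lets us replace $e$ by the normal $n$. The restriction of $\nu$ to the unit ball is invariant under the orthogonal group of $U_{k-1}$, which gives the form of the covariance. Step 1 gives $\beta>0$. ∎

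## Appendix C. Proof of Theorem 2

For a tangent law, put $g_j=\mathbb E\,\partial_j\Psi(0)$. By (9), this is the mean posterior variance of $\nu_j$ under standard Gaussian noise. It equals one if $\nu_j$ is almost surely Lebesgue. It vanishes exactly when $\nu_j=\delta_0$ almost surely.

We use three standard facts about bounded random vectors. They also hold conditionally.

- **(I1)** For fixed $K\succ0$ and $y\sim N(0,K^{-1})$, we have $I(Z;Z+e^{-t}y)=H_t(Z)+O(1)$, uniformly in the law of $Z$.
- **(I2)** The $t$-derivative of this mutual information is $\mathbb E\langle Kb,b\rangle$, where $b$ is $e^t$ times the error of the posterior mean (Guo, Shamai and Verdú, 2005).
- **(I3)** Let $Z'$ be a conditionally independent copy of $Z$ given $\zeta_n$, and let $t_n\to\infty$. If $\mathbb P(|Z-Z'|>e^{-t_n})\to0$, then $H_{t_n}(Z\mid\zeta_n)=o(t_n)$. This is Fano's inequality, with $Z'$ as the predictor.

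Since $\operatorname{tr}(KM_x(K))$ does not depend on $K$, facts (I1) and (I2) show that a full tangent law satisfies
$$\sum_jg_j=\lim_n\frac{H_{T_n}(X)}{T_n}.\tag{10}$$

### C.1 A deterministic extension

**Imported theorem** (Ledrappier and Young, 1985, Theorems C′ and F and §§7, 9). *Let $f$ be a $C^2$ diffeomorphism of a compact manifold, with an ergodic invariant measure. For each positive exponent $\chi$ there is a measurable partition $\xi_\chi$ subordinate to the manifolds*
$$W^\chi(z)=\Bigl\{y:\limsup_{n\to\infty}\tfrac1n\log d(f^{-n}y,f^{-n}z)\le-\chi\Bigr\}.$$
*The partitions $f^{-n}\xi_\chi$ increase to the point partition, and larger exponents have finer partitions. The conditional measures of $\xi_\chi$ have a constant exact dimension $\delta_\chi$.*

*Write $\xi=\xi_\chi$. Let $\xi',\delta'$ belong to the next larger exponent, or be the point partition and zero if there is none. The partial dimension $\gamma=\delta_\chi-\delta'$ lies between zero and the multiplicity of $\chi$, and*
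$$H(f^{-1}\xi\mid\xi)-H(f^{-1}\xi'\mid\xi')=\gamma\chi .$$
*The sum of $\gamma\chi$ over positive exponents is the entropy of $f$. Negative exponents receive partial dimensions from $f^{-1}$. The upper local dimension of the measure is almost everywhere at most the sum of all partial dimensions plus the multiplicity of the exponent zero.*

Label the symbols by consecutive nonnegative integers. Take $\Theta$ much larger than their number, the bi-Lipschitz constants of the $F_a$ on the support, and the norms of $DF_a^{\pm1}$ there. Put
$$u^+=\sum_{n\ge0}a_n\Theta^{-n},\qquad u^-=\sum_{n\ge0}a_{-n-1}\Theta^{-n},\qquad \widehat X=(u^+,u^-,X).$$
The point $\widehat X$ determines $\omega$. The shift becomes
$$\widehat F(u^+,u^-,x)=\bigl(\Theta(u^+-a),\ a+u^-/\Theta,\ F_ax\bigr)\qquad\text{for }|u^+-a|<\tfrac12 .$$
This is a $C^2$ diffeomorphism near the compact support of the law $\widehat\mu$ of $\widehat X$. Its exponents are $\pm\log\Theta$, along the first two axes, and the $\chi_j$, along the $E_j$.

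To meet the compactness hypothesis, extend $\widehat F^{\pm1}$ to $C^2$ maps $\Phi_\pm$ of $\mathbb R^{q+2}$ that are constant along normal directions near the support. The map
$$(z,y)\mapsto\bigl(y+\Phi_+(z),\ \epsilon[z-\Phi_-(y+\Phi_+(z))]\bigr)$$
is a diffeomorphism of $\mathbb R^{2q+4}$ that extends $\widehat F$ on $y=0$. Its restriction to a large ball extends to a diffeomorphism of a sphere. The square of its action on the normal bundle has norm $O(\epsilon)$, so the added exponents are as negative as we wish. Their stable manifolds then meet the support in single points, and their partial dimensions vanish.

Let $\gamma_\pm$ be the partial dimensions of $\pm\log\Theta$, and $\gamma_j$ that of $\chi_j$. If $\chi_j=0$, set $\gamma_j=1$.

On the support, each leaf for $\pm\log\Theta$ is a countable union of coordinate lines in the direction $u^\pm$. Given $X$, the variables $u^+$ and $u^-$ are independent. Injectivity of the maps and the chain rule give
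$$H(a_{-n},\dots,a_{-1}\mid X)=nH(a_{-1}\mid X)=n(H(w)-h).$$
Hence
$$\gamma_+\log\Theta=H(w),\qquad \gamma_-\log\Theta=H(w)-h,\qquad H_t(u^+,u^-\mid X)=(\gamma_++\gamma_-)t+O(1).$$
The entropy formulas for $\widehat F$ and $\widehat F^{-1}$ now read
$$\sum_{\chi_j>0}\gamma_j\chi_j=h_{\rm fib},\qquad \sum_{\chi_j<0}\gamma_j|\chi_j|=h_{\rm fib}+h.\tag{11}$$

An almost-everywhere bound on upper local dimension also bounds upper information dimension (Fan, Lau and Rao, 2002). Since $H_t(\widehat X)\ge H_t(X)+H_t(u^+,u^-\mid X)$, equation (10) gives, for full tangent laws,
$$\sum_jg_j\le\sum_j\gamma_j.\tag{12}$$

### C.2 Thin cells along one Oseledets line

Fix $j$ with $\chi_j\ne0$. Let $f\in\{\widehat F,\widehat F^{-1}\}$ be the map for which $E_j$ has exponent $\chi=|\chi_j|$. Take $\xi,\xi'$ as in the imported theorem, and put $\zeta_n=f^{-n}\xi$. Choose $\chi'>\chi$ smaller than both $2\chi$ and the next exponent of $f$.

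Let $\widehat\mu^\xi_z$ denote the conditional measures of $\xi$. Let $\varrho$ be the joint law of two conditionally independent points of one atom.

**Step 1: shape of the cells.** We claim that for $\varrho$-almost every $(z,y)$ there is $\pi(z,y)\in E_j(z)$ with
$$f^{-n}y-f^{-n}z=Df^{-n}_z\,\pi(z,y)+o(e^{-\chi'n}).\tag{13}$$

Let $v_n$ be the projection of the left side onto the tangent space at $f^{-n}z$. Then $|v_n|\le e^{-\chi n+o(n)}$. Both the projection error and $v_{n+1}-Df^{-1}v_n$ are at most $e^{-2\chi n+o(n)}$.

Take the component of $v_n$ along the line with exponent $\kappa$, and transport it to $z$ by $Df^n$. Call the result $c_n$. Oseledets projections grow subexponentially, so
$$|c_{n+1}-c_n|\le e^{(\kappa-2\chi)n+o(n)},\qquad |c_n|\le e^{(\kappa-\chi)n+o(n)}.$$

If $\kappa\le\chi$, then $c_n$ converges with error at most $e^{(\kappa-2\chi)n+o(n)}$. The limit is zero for $\kappa<\chi$, and it defines $\pi(z,y)$ for $\kappa=\chi$. If $\kappa>\chi$, summing the increments bounds this component of $v_n$ by $e^{-\min(\kappa,2\chi)n+o(n)}$. This proves (13).

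**Step 2: entropy of the cells.** Put $h'=H(f^{-1}\xi'\mid\xi')$. For each $l$, the chain rule gives
$$nh'=H(f^{-n}\xi'\mid\xi')\le H(\zeta_{n+l}\mid\xi')+nH(f^{-1}\xi'\mid\xi'\vee\zeta_l).$$
The last conditional entropy tends to zero as $l\to\infty$. Thus $H(\zeta_n\mid\xi')\ge nh'-o(n)$.

Both $\zeta_n$ and $\xi'$ refine $\xi$. Another application of the chain rule yields
$$\begin{aligned}H_t(\widehat X\mid\zeta_n)&\ge H_t(\widehat X\mid\xi)-H_t(\widehat X\mid\xi')+H(\zeta_n\mid\xi')-H(\zeta_n\mid\xi)\\&\ge\gamma_j(t-\chi n)-o(n+t).\end{aligned}$$

The line $E_j$ has no $u^\pm$ component. By (13) and (I3), we have $H_{\chi'n}(u^+,u^-\mid\zeta_n)=o(n)$, and also $H_{(\chi-\epsilon)n}(X\mid\zeta_n)=o(n)$ for every small $\epsilon>0$. Therefore
$$H_{\chi n}(X\mid\zeta_n)=o(n),\qquad H_{\chi'n}(X\mid\zeta_n)\ge\gamma_j(\chi'-\chi)n-o(n).\tag{14}$$

### C.3 A lower bound for each factor

**Lemma 8.** *If $\chi_j\ne0$, every full tangent law satisfies $g_j\ge\gamma_j$.*

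*Proof.* Put $\rho=\chi/\chi'$ and split $[0,T_n]$ into the intervals $[\rho^{i+1}T_n,\rho^iT_n]$, $i\ge0$. After passing to a subsequence, the full law is a convex combination of tangent laws along these intervals. Since $g_j$ is affine in the law, it suffices to treat a tangent law along a subsequence of the intervals $[\chi n,\chi'n]$.

**Step 1: an adapted observation.** Extend $K_j$ by zero on the normal space of $S$. Let $K$ be $\sum_iK_i$ plus the normal projection. Approximate $(K,K_j)$ by a finitely valued function $\mathcal L=(\widetilde K,\widetilde K_j)$ of $\omega$, with $\widetilde K\succ0$ and $0\preceq\widetilde K_j\preceq\widetilde K$.

Observe $Y=X+e^{-t}y$, where $y\sim N(0,\widetilde K^{-1})$ given $\omega$. Let $b$ be the mean of $(\mu_{X,t})^{\widetilde K,y}$, and put
$$b'=e^t\bigl(\mathbb E[X\mid Y,\mathcal L,\zeta_n]-X\bigr).$$
The estimate $X+e^{-t}b$ is a function of $(Y,\mathcal L)$. Optimality of conditional expectation therefore gives
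$$\mathbb E\langle\widetilde K_jb,b\rangle\ge\mathbb E\langle\widetilde Kb',b'\rangle-\mathbb E\langle(\widetilde K-\widetilde K_j)b',b'\rangle.\tag{15}$$

Average over $t\in[\chi n,\chi'n]$. By Lemma 7 and (6), the left side converges to $\mathbb E\operatorname{tr}(\widetilde K_jM_X(\widetilde K))$. The label $\mathcal L$ has finite entropy. By (I1), (I2) and (14), the first term on the right has lower limit at least $\gamma_j$.

**Step 2: the error $b'$ is nearly parallel to $E_j$.** Draw $\widehat X'$ from the posterior given $(Y,\mathcal L,\zeta_n)$. Then $b'$ is a conditional mean of $e^t(X'-X)$, whose moments are bounded as in (6).

Draw $\widehat X''$ from the same atom of $\zeta_n$, conditionally independently of everything else. Both $(f^n\widehat X'',f^n\widehat X)$ and $(f^n\widehat X'',f^n\widehat X')$ have law $\varrho$. By (13) and $t\le\chi'n$, the distance from $e^t(X'-X)$ to $E_j(\widehat X'')$ tends to zero in probability.

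The points $\widehat X$ and $\widehat X''$ both have law $\widehat\mu$, and their distance tends to zero in probability. Lusin's theorem lets us replace $E_j(\widehat X'')$ by $E_j(\widehat X)$. Hence $\operatorname{dist}(b',E_j)\to0$ in $L^2$.

**Step 3: refinement.** Put
$$\kappa=\frac{\langle(\widetilde K-\widetilde K_j)e_j,e_j\rangle}{\langle\widetilde Ke_j,e_j\rangle}\in[0,1].$$
The argument for (6), in the norm defined by $\widetilde K$, bounds the second moment of $\langle\widetilde Kb',b'\rangle$ in terms of $q$ alone. By Step 2, the subtracted term in (15) has upper limit at most $C_q\|\kappa\|_{L^2}$. Thus
$$\mathbb E\operatorname{tr}(\widetilde K_jM_X(\widetilde K))\ge\gamma_j-C_q\|\kappa\|_{L^2}.$$
Let $\mathcal L\to(K,K_j)$ pointwise. Then $\kappa\to0$, and the trace is bounded by $q$. Dominated convergence proves the lemma. ∎

### C.4 An active direction is present almost surely

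Lemma 8 is a statement about averages. To apply Theorem 1 we need an almost-sure statement.

**Lemma 9.** *If $\chi_j\ne0$ and $\gamma_j>0$, then under every full tangent law $\operatorname{supp}\nu$ almost surely meets $E_j\setminus\{0\}$.*

*Proof.* **Step 1: regular pairs.** If $\pi=0$ almost surely, then (13) and (I3) contradict (14). Thus $\pi(z,y)\ne0$ with positive $\varrho$-probability. By (13), this condition is symmetric in $z$ and $y$.

Put $\tau_n(z)=\log\|Df^n|_{E_j(z)}\|$ for $n\in\mathbb Z$. This is an additive cocycle with increments bounded by a constant $c_0$, and $\tau_n/n\to\chi$.

By (13) and Egorov's theorem, there are a constant $c$ and a set $\mathcal G$ of pairs, with $\varrho(\mathcal G)>0$, on which the following hold.

- For $n\ge c$, the number $\log|f^{-n}y-f^{-n}z|$ is within $c$ of both $\tau_{-n}(z)$ and $\tau_{-n}(y)$.
- The angle between $f^{-n}y-f^{-n}z$ and $E_j(f^{-n}z)$ tends to zero uniformly.
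- The count $N(y)=\#\{l\in\mathbb Z:|\tau_l(y)|\le1\}$ is at most $c$.

Choose $c_1>0$ so that $\mathcal Z=\{z:\widehat\mu^\xi_z(\mathcal G_z)\ge c_1\}$ has positive measure, where $\mathcal G_z$ is the section of $\mathcal G$ at $z$.

Whenever $z=f^n\widehat X\in\mathcal Z$, draw $y$ from $\widehat\mu^\xi_z(\cdot\mid\mathcal G_z)$ and set $\widehat X^{(n)}=f^{-n}y$. The subprobability law of $\widehat X^{(n)}$ is at most $\widehat\mu/c_1$. Write $X^{(n)}$ for its $S$-coordinate.

**Step 2: a companion at most scales.** Let $t$ be uniform on $[0,T]$. Let $n(t)$ be the first $n\ge0$ with $\tau_n(\widehat X)\ge t$. Let $n_*$ be the first $n\ge n(t)$ with $f^n\widehat X\in\mathcal Z$.

Each value of $n(t)$ occupies a set of $t$ of length at most $c_0$. Also $n(T)\le2T/\chi$ with probability tending to one. Hence
$$\mathbb P(n_*-n(t)>l)\le\frac{2c_0}{\chi}\,\widehat\mu\{z:f^iz\notin\mathcal Z\text{ for }0\le i\le l\}+o(1).$$
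By ergodicity, the measure on the right tends to zero as $l\to\infty$.

Given $\epsilon>0$, there is therefore $L$ such that, for large $T$, the following event $\mathcal E$ has probability at least $1-\epsilon$:
$$|\tau_{n_*}(\widehat X^{(n_*)})-t|\le L,\qquad e^{-L}\le|v|\le e^L,\quad\text{where }v=e^t(X^{(n_*)}-X).$$
Moreover, $\operatorname{dist}(v,E_j)\to0$ in probability on $\mathcal E$.

**Step 3: the companion carries mass.** For any $z$ and $t$,
$$\#\{n:|\tau_n(z)-t|\le L,\ N(f^nz)\le c\}\le(2L+1)c,$$
because a unit interval contains $\tau_n(z)$ for at most $c$ of these indices. Sum over the possible values of $n_*$. On $\mathcal E$, the law of $(X^{(n_*)},t)$ is then at most
$$\frac{(2L+1)c}{c_1}\ \mu\otimes\operatorname{Unif}[0,T].$$

Fix $0<\theta<1$. By (4) and Markov's inequality, there is $c_2>0$ such that, outside a further event of probability $\epsilon$,
$$\mu\bigl(B(X^{(n_*)},\theta e^{-t})\bigr)\ge c_2\,\mu\bigl(B(X^{(n_*)},(e^L+1)e^{-t})\bigr)\ge c_2\,\mu\bigl(B(X,e^{-t})\bigr).$$

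Consider the condition on $(E_j,\nu)$ that
$$\nu(\overline B(v,2\theta))\ge c_2\,\nu(B(0,1))\quad\text{for some }v\in E_j\text{ with }e^{-L-1}\le|v|\le e^L.$$
It is closed, so it holds under the tangent law with probability at least $1-2\epsilon$. With that probability, $\operatorname{supp}\nu$ comes within $2\theta$ of this compact subset of $E_j\setminus\{0\}$. Let $\theta\downarrow0$, and then $\epsilon\downarrow0$. ∎

### C.5 Completion of the proof

By (11) and $h+h_{\rm fib}>0$, some negative exponent has positive partial dimension. Let $m$ be the largest such index, and fix a full tangent law.

Lemma 9 shows that $\operatorname{supp}\nu\not\subset U_{m-1}$ almost surely. By Theorem 1, $\nu$ is invariant under $U_{m-1}$, so $g_j=1$ for $j<m$. This includes the index of a zero exponent, if there is one.

Together with Lemma 8, we obtain $g_j\ge\gamma_j$ for every $j$. Inequality (12) forces equality throughout:
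$$(g_1,\dots,g_p)=(\gamma_1,\dots,\gamma_p)=(1,\dots,1,\gamma_m,0,\dots,0),\qquad 0<\gamma_m\le1.\tag{16}$$

**Part (a).** Equations (11) and (16) give $\Lambda(m-1+\gamma_m)=-h$. Since $\chi_m<0$, the function $\Lambda$ decreases strictly beyond $m-1$. Thus $D=m-1+\gamma_m$ and $m=\lceil D\rceil$. By (10), every sequence $T_n\to\infty$ has a subsequence along which $H_{T_n}(X)/T_n\to D$.

**Part (b).** For $j>m$ we have $g_j=0$, so $\nu_j=\delta_0$. Hence $k=m$ and $U_m=\operatorname{span}\operatorname{supp}\nu$. The two sides are conditionally independent given $X$, so both are functions of $X$.

**Part (c).** Dilation invariance gives $\nu(\partial B(0,1))=0$ almost surely. Along the chosen subsequence, $r^{-2}C_X(r)$ therefore converges in law, jointly with $P_X$, to the covariance in Theorem 1. That covariance has range $U_m$. Every sequence $T_n\to\infty$ has such a subsequence, which proves both assertions.

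**Part (d).** Here $g_m=1$. Let $b_m(y_m)$ be the posterior mean of the factor $\nu_m$. Its derivative is $\Sigma_{mm}$. Gaussian integration by parts and Lemma 7 give
$$\mathbb E[y_mb_m]=\mathbb E[b_m^2]=g_m,\qquad\text{so}\qquad \mathbb E(y_m-b_m)^2=1-g_m=0.$$
Thus $e^{-s^2/2}\nu_m(ds)$ has the Laplace transform of a multiple of the standard Gaussian law, and $\nu_m$ is Lebesgue measure. Finally, the uniform law on the unit ball of $U_m$ has covariance $P_X/(m+2)$. ∎

## Appendix D. Remaining proofs

### D.1 Proof of Proposition 3

The support is compact and forward invariant, so the expectation in (3) is at least some $c>0$. The quantity $G_n$ is superadditive along the chain $(X_n,A_nW)$. The strong law for bounded martingale differences gives, for every starting pair $(x,W)$,
$$\liminf_n G_n(x,W)/n\ge c/N\quad\text{almost surely}.$$

Let $k=\dim W$, and write $s_i$ for singular values. The numerator in $G_n$ is at most $s_k(A_n)$, and the denominator is at least $s_{k+1}(A_n)$. Hence $\chi_k>\chi_{k+1}$. Also every nonzero vector of $W$ has exponent greater than $\chi_{k+1}$, so $W\cap V_k=\{0\}$ almost surely.

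For the second assertion, use
$$G_n\ge2\log|\det(A_n|_W)|-\log\|\wedge^{k-1}A_n\|-\log\|\wedge^{k+1}A_n\|.$$
For products of the $B_a$, the exponents are simple (Gol'dsheid and Margulis, 1989). The action on each exterior power is irreducible, so $n^{-1}\mathbb E\log|\det(A_n|_W)|\to\Lambda(k)$ uniformly in $W$ (Bougerol and Lacroix, 1985, Chapter III).

Thus $\liminf n^{-1}\mathbb EG_n\ge\chi_k-\chi_{k+1}>0$ uniformly in $W$, and (3) holds for some $N$. For that fixed $N$, it persists under small uniform changes of the derivatives. ∎

### D.2 Proof of Corollary 4

In (a), $X_1$ determines $a_0$, so $h=H(w)>0$. Part (b) follows from (11) and (16). In (c), concavity gives $\Lambda\ge0$ on $[0,p]$. If $h>0$, Theorem 2 would give $\Lambda(D)=-h<0$. Hence $h=0$. ∎

### D.3 Proof of Corollary 5

Take the anchor $Z_1$, let $t$ be uniform on $[0,T_n]$, and put $r=e^{-t}$. By (4), $\mathbb E[1/\mu(B(Z_1,r))]\le Ce^{qT_n}$. Hence $n\mu(B(Z_1,r))\to\infty$ in probability.

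Apply Chebyshev's inequality conditionally to the count in the latent ball and to its first two rescaled moments. The latent empirical covariance then differs from $C_{Z_1}(r)$ by $o_{\mathbb P}(r^2)$.

The Gaussian union bound gives $\max_i|Y_i-Z_i|=o_{\mathbb P}(e^{-T_n})$. Noise therefore moves each point by $o_{\mathbb P}(r)$ and changes membership only in a shell of relative width $o_{\mathbb P}(1)$. That shell contains a vanishing fraction of the points, because tangent measures almost surely do not charge the unit sphere. Thus
$$r^{-2}\|\widehat C_1(r)-C_{Z_1}(r)\|\to0$$
in probability, and in $L^1$ by boundedness.

By symmetry among anchors and the variance bound for an average of bounded iid variables,
$$\bar\lambda_{j,n}-\frac1{T_n}\int_0^{T_n}e^{2t}\,\mathbb E\lambda_j(C_X(e^{-t}))\,dt\to0$$
in probability. By Theorem 2(c), the population average tends to zero for $j>m$. For $j\le m$, its lower limit is at least a constant $\theta_0>0$ that depends only on $\mu$. ∎

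## References

- B. Bárány, M. Hochman and A. Rapaport (2019). Hausdorff dimension of planar self-affine sets and measures. *Invent. Math.* 216.
- L. Barreira, Y. Pesin and J. Schmeling (1999). Dimension and product structure of hyperbolic measures. *Ann. of Math.* 149.
- S. Ben Ovadia (2024). Tubular dimension: leaf-wise asymptotic local product structure, and entropy and volume growth. arXiv:2402.02496.
- Y. Benoist and J.-F. Quint (2011). Mesures stationnaires et fermés invariants des espaces homogènes. *Ann. of Math.* 174.
- P. Bougerol and J. Lacroix (1985). *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser.
- A. Brown, A. Eskin, S. Filip and F. Rodriguez Hertz (2025). Measure rigidity for generalized u-Gibbs states and stationary measures via the factorization method. arXiv:2502.14042.
- A. Brown and F. Rodriguez Hertz (2017). Measure rigidity for random dynamics on surfaces and related skew products. *J. Amer. Math. Soc.* 30.
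- U J. Choi (2026). Manifold hypothesis: conditional certificates and consistent intrinsic dimension estimation. arXiv:2609.21311.
- M. Einsiedler and A. Katok (2003). Invariant measures on $G/\Gamma$ for split simple Lie groups. *Comm. Pure Appl. Math.* 56.
- K. Falconer (1988). The Hausdorff dimension of self-affine fractals. *Math. Proc. Cambridge Philos. Soc.* 103.
- A.-H. Fan, K.-S. Lau and H. Rao (2002). Relationships between different dimensions of a measure. *Monatsh. Math.* 135.
- D.-J. Feng (2023). Dimension of invariant measures for affine iterated function systems. *Duke Math. J.* 172.
- D.-J. Feng and K. Simon (2022). Dimension estimates for $C^1$ iterated function systems and repellers, Part II. *Ergodic Theory Dynam. Systems* 42.
- I. Gol'dsheid and G. Margulis (1989). Lyapunov indices of a product of random matrices. *Russian Math. Surveys* 44.
- D. Guo, S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.
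- M. Hochman (2010). Dynamics on fractals and fractal distributions. arXiv:1008.3731.
- M. Hochman and A. Rapaport (2022). Hausdorff dimension of planar self-affine sets and measures with overlaps. *J. Eur. Math. Soc.* 24.
- J. Kaplan and J. Yorke (1979). Chaotic behavior of multidimensional difference equations. *Lecture Notes in Math.* 730.
- T. Kempton (2015). The scenery flow for self-affine measures. arXiv:1505.01663.
- F. Ledrappier and L.-S. Young (1985). The metric entropy of diffeomorphisms, Part II. *Ann. of Math.* 122.
- F. Ledrappier and L.-S. Young (1988). Dimension formula for random transformations. *Comm. Math. Phys.* 117.
- J. Li, W. Pan and D. Xu (2023). On the dimension of limit sets on $\mathbb P(\mathbb R^3)$ via stationary measures: the theory and applications. arXiv:2311.10265.
- M. Payaró and D. Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55.
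- A. Rapaport (2024). On self-affine measures associated to strongly irreducible and proximal systems. *Adv. Math.* 449.
- Y. Wu and S. Verdú (2011). MMSE dimension. *IEEE Trans. Inform. Theory* 57.
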